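\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[utf8]{inputenc}

\begin{document}

\begin{frontmatter}

\title{From Adaptive to Memoryless Control of Continuous-time Systems with Polytopic Uncertainties: A Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Adaptive control; Robust control; Gain scheduling; Polytopic uncertainty; Lyapunov functions; Performance limitations.
\end{keyword}

\begin{abstract}
We ask when a Lyapunov-based adaptive design for a continuous-time polytopic linear system really needs its estimator. Consider a Lyapunov function that is the sum of the squared estimation error and a nonnegative term free of the unknown constant parameter. If it grows faster than $\log^2|x|$, or faster than $\log|x|$ with a bounded estimate, then memoryless state feedback makes the exponential growth rate arbitrarily small, even under arbitrarily fast parameter variation. With quadratic growth and quadratic dissipation, the rate can be made negative. Both thresholds are sharp, and no bound on the order or the gain of the adaptive controller is assumed. The proof shows that, if the best memoryless rate is positive, the worst-case peak under every causal controller is exponential in the number of parameter jumps. For constant parameters, the estimator can also be removed from designs whose Lyapunov function is a parameter-dependent quadratic form plus a term free of the plant state.
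\end{abstract}

\end{frontmatter}

\section{Introduction}

Adaptive control is usually preferred to robust control on the grounds that a constant parameter can be learned. For polytopic systems, \citet{campos2021} and \citet{oliveira2025} pursue this idea by scheduling a fixed set of gains on an estimate of the parameter. Their linear matrix inequalities (LMIs) come from a Lyapunov function that adds the squared estimation error to a quadratic form in the state. On a benchmark, they report larger admissible uncertainty than linear robust designs.

This comparison changes two things at once, since the adaptive controller has memory and is also nonlinear. Nonlinearity alone is known to help \citep{petersen1985,blanchini1999}. It is therefore natural to ask how much is due to the estimator. The question extends to other designs that penalize the estimation error in the same way, such as those based on adaptive control Lyapunov functions \citep{krstic1995}.

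Some related answers are available. \citet{ortega2014} showed that adaptation is superfluous in one particular architecture. For continuous-time systems with convex uncertainty, \citet{blanchini2000} proved that a gain-scheduled state feedback can be replaced by a robust one. \citet{lima2026} proved that memory is not needed to stabilize switched linear systems. The last two results start from a controller that already stabilizes under arbitrary parameter variation, which an adaptive design does not provide. For constant parameters, memory can be indispensable, as \citet{shakouri2026} showed in discrete time.

In this work, we show that the form and the growth of the Lyapunov function can rule out any such benefit of memory. We first prove that, when memoryless feedback cannot prevent exponential growth under arbitrary variation, each parameter jump costs every causal controller a fixed factor in the worst-case peak (Theorem~\ref{thm:jumps}). Stability under variation is thus replaced, as a hypothesis, by a subexponential bound in the number of jumps, with unrestricted inputs. It follows that, on such a polytope, a Lyapunov function that involves the parameter only through the squared estimation error cannot grow faster than $\log^2|x|$, or faster than $\log|x|$ if the estimate is bounded (Theorem~\ref{thm:main}). Both orders are attained on every polytope of stabilizable plants, by the logarithmic design idea of \citet{praly1992}. A separate and simpler argument treats the parameter-dependent Lyapunov matrices of \citet{oliveira2025} (Theorem~\ref{thm:sep} and Corollary~\ref{cor:source}).

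\textbf{Notation}. $|\cdot|$ is the Euclidean norm, $\mathbb{S}$ is the unit sphere of $\mathbb{R}^{n_x}$, and $e_1$ is the first unit vector. A \emph{gauge} is a convex function $h:\mathbb{R}^{n_x}\to[0,\infty)$ with $h(cp)=ch(p)$ for $c\geq0$. Every seminorm is a gauge. The subdifferential of $h$ is $\partial h$, and
\begin{equation*}
h'(p;v)=\lim_{s\downarrow0}\frac{h(p+sv)-h(p)}{s}=\max_{\xi\in\partial h(p)}\xi^Tv .
\end{equation*}

\section{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x=A(\alpha)x+B(\alpha)u,
\end{equation}
with $x\in\mathbb{R}^{n_x}$, $u\in\mathbb{R}^{n_u}$ and $[A(\alpha)~~B(\alpha)]=\sum_{i=1}^r\alpha_i[A_i~~B_i]$. The parameter $\alpha$ lies in the unit simplex $\Omega_r\subset\mathbb{R}^r$. Inputs are only required to be locally integrable.

A \emph{static law} is a Lipschitz feedback $u=\kappa_0(x)$ with $\kappa_0(cx)=c\kappa_0(x)$ for $c\geq0$. The \emph{robust rate} $\lambda^*\in[-\infty,\infty)$ is the infimum of the numbers $\lambda$ for which some static law and some constant $C$ give
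\begin{equation*}
|x(t)|\leq Ce^{\lambda t}|x(0)|,\qquad t\geq0,
\end{equation*}
for all $x(0)$ and all measurable signals $\alpha(t)\in\Omega_r$. Thus $\lambda^*<0$ means that a static law is exponentially stabilizing under arbitrary variation. The inequality $\lambda^*\leq0$ means that this is true of the vertices $(A_i-\delta I,B_i)$ for every $\delta>0$.

An \emph{adaptive controller} is any dynamic state feedback
\begin{equation}\label{eq:ctrl}
u=\kappa(x,\theta),\qquad \dot\theta=g(x,\theta),
\end{equation}
whose state $\theta$ ranges over a nonempty set $\Theta$ in a Euclidean space of any dimension. We consider two forms of Lyapunov function. The first is
\begin{equation}\label{eq:V1}
V(x,\theta,\alpha)=W(x,\theta)+\frac{1}{2\gamma}|\hat\alpha(x,\theta)-\alpha|^2,
\end{equation}
where $\gamma>0$, and $W\geq0$ and $\hat\alpha\in\mathbb{R}^r$ are arbitrary functions. The second is
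\begin{equation}\label{eq:V2}
V(x,\theta,\alpha)=x^T\mathcal{P}(\alpha)x+D(\theta,\alpha),
\end{equation}
where $\mathcal{P}$ is continuous and positive definite. Here $D\geq0$ is continuously differentiable in $\theta$, and bounded in $\alpha$ for each $\theta$.

In \citet{oliveira2025}, the controller state is $\theta=\hat\alpha$, and
\begin{equation}\label{eq:source}
\begin{aligned}
u&=K(\hat\alpha)x=\sum_{j=1}^r\hat\alpha_jK_jx,\\
V&=x^T\mathcal{P}(\alpha)x+\frac{1}{2\gamma}|\hat\alpha-\alpha|^2 .
\end{aligned}
\end{equation}
This function has the form \eqref{eq:V2}, and also the form \eqref{eq:V1} if $\mathcal{P}$ is constant.

\begin{prob}\label{prob:main}
Suppose that an adaptive controller has a Lyapunov function of the form \eqref{eq:V1} or \eqref{eq:V2}, valid for every constant $\alpha\in\Omega_r$. Determine what a static law can achieve on the same polytope.
\end{prob}

\section{Conditions for Removing the Estimator}

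Three lemmas are needed. The first is a standard selection argument.

\begin{lem}[Adapted from \citealp{artstein1983}]\label{lem:select}
Let $\mathcal{U}$ be a convex subset of a Euclidean space. Let $F(x,u,\alpha)$ be continuous on $\mathbb{S}\times\mathcal{U}\times\Omega_r$ and affine in $u$. Suppose that for each $x\in\mathbb{S}$ some $u\in\mathcal{U}$ gives $\max_\alpha F(x,u,\alpha)<0$. Then such a $u$ can be chosen as a smooth function of $x\in\mathbb{S}$.
\end{lem}
\begin{pf}
A value of $u$ that works at one point works in a neighborhood of it. Cover $\mathbb{S}$ by finitely many such neighborhoods, and combine the corresponding values with a smooth partition of unity.
\end{pf}

When $u$ is the plant input, the homogeneous extension of this selection is a static law. The second lemma gives a dual description of what static laws cannot do. It begins with a separation argument of the kind used for occupation measures \citep{vinter1993}. The delicate point is the extension to nonsmooth gauges with the least favorable subgradient, which is what later allows unbounded inputs. That step is suggested by the freedom to choose the subgradient in It\^o's formula for convex functions \citep{bouleau1984}, but we prove it directly.

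\begin{lem}\label{lem:dual}
Let $\lambda<\lambda^*$ be real. There are a Borel probability measure $\nu$ on $\mathbb{S}$ and a Borel map $a:\mathbb{S}\to\Omega_r$ such that $B(a(p))^Tp=0$ for $\nu$-almost every $p$ and, with $w(p)=A(a(p))^Tp$,
\begin{equation}\label{eq:dual}
\int h'(p;-w(p))\,d\nu\leq-\lambda\int h\,d\nu
\end{equation}
for every gauge $h$.
\end{lem}
\begin{pf}
\emph{Step 1: smooth gauges.} Let $\mathcal{H}$ be the convex cone of gauges that are continuously differentiable away from the origin. Define
\begin{align*}
\Gamma&=\{(p,\alpha)\in\mathbb{S}\times\Omega_r: B(\alpha)^Tp=0\},\\
(Th)(p,\alpha)&=p^TA(\alpha)\nabla h(p)-\lambda h(p).
\end{align*}
We claim that no $h\in\mathcal{H}$ satisfies $Th<0$ throughout the compact set $\Gamma$. In particular, $\Gamma$ is not empty.

Suppose that such an $h$ exists. After adding a small multiple of $|p|$, we may assume that $h$ is positive on $\mathbb{S}$ and has a strictly convex unit ball. Put $\Phi(x)=\max\{p^Tx:h(p)\leq1\}$. For $x\neq0$ the maximizer $p$ is unique. Hence $\Phi$ is continuously differentiable there, with $p=\nabla\Phi(x)$, $h(p)=1$ and $x=\Phi(x)\nabla h(p)$. The inequality $Th<0$ gives
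\begin{equation*}
B(\alpha)^Tp=0\ \Longrightarrow\ p^TA(\alpha)x<\lambda\Phi(x)
\end{equation*}
for $\alpha\in\Omega_r$. By the theorem of the alternative for strict linear inequalities, some $u$ satisfies $p^T(A_ix+B_iu)<\lambda\Phi(x)$ for all $i$. Lemma~\ref{lem:select} then provides a static law with $\dot\Phi\leq\lambda\Phi$ for every measurable $\alpha(t)$. This contradicts $\lambda<\lambda^*$ and proves the claim.

The convex cone $T\mathcal{H}$ is therefore disjoint from the open cone of negative continuous functions on $\Gamma$. By the Hahn--Banach and Riesz theorems, there is a probability measure on $\Gamma$ under which every $Th$ has a nonnegative integral. Let $\nu$ be its marginal on $\mathbb{S}$, and let $a(p)$ be the conditional mean of $\alpha$ given $p$. Since $A$ and $B$ are linear in $\alpha$, we have $B(a(p))^Tp=0$ almost everywhere, and
\begin{equation}\label{eq:smooth}
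\int w^T\nabla h\,d\nu\geq\lambda\int h\,d\nu,\qquad h\in\mathcal{H}.
\end{equation}

\emph{Step 2: polyhedral gauges.} Let $\psi(p)=\max\{0,\eta_1^Tp,\ldots,\eta_J^Tp\}$. It is the locally uniform limit, as $k\to\infty$, of
\begin{equation*}
\psi_k(p)=\Big((|p|/k)^k+\sum_{j}\max\{0,\eta_j^Tp\}^k\Big)^{1/k},
\end{equation*}
and $\psi_k\in\mathcal{H}$ for $k\geq2$. By convexity, $w^T\nabla\psi_k(p)\leq(\psi_k(p+sw)-\psi_k(p))/s$ for $s>0$. Insert this in \eqref{eq:smooth}, let $k\to\infty$, and then let $s\downarrow0$. Dominated convergence gives
\begin{equation}\label{eq:poly}
\int\psi'(p;w(p))\,d\nu\geq\lambda\int\psi\,d\nu .
\end{equation}

\emph{Step 3: arbitrary gauges.} Fix a gauge $h$ and $\delta\in(0,1)$. Put $d(p)=h'(p;-w(p))$, $L=\max_{\mathbb{S}}h$ and $M=\sup|w|$. Then $h$ is $L$-Lipschitz, and $d$ is a bounded Borel function. By Lusin's theorem, $w$ and $d$ are continuous on a compact set $E\subset\mathbb{S}$ with $\nu(E)>1-\delta$.

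Take a finite $\varrho$-net $p_1,\ldots,p_J$ in $E$. Choose $\xi_j\in\partial h(p_j)$ with $w(p_j)^T\xi_j=-d(p_j)$, and form $\psi$ with $\eta_j=\xi_j+\delta p_j$. For all $p\in\mathbb{S}$ and all $j$,
\begin{equation*}
\eta_j^Tp\leq h(p)+\delta-\tfrac{\delta}{2}|p-p_j|^2 .
\end{equation*}
For $p\in E$, a net point within distance $\varrho$ shows that
\begin{equation*}
\psi(p)\geq h(p)+\delta-(2L+\delta)\varrho .
\end{equation*}
Hence $\psi\to h+\delta$ uniformly on $E$ as $\varrho\to0$, and in particular $\psi>0$ on $E$ for small $\varrho$. Moreover, each index $j$ that attains the maximum at $p\in E$ satisfies $|p-p_j|^2\leq2(2L+\delta)\varrho/\delta$. For such an index,
\begin{equation*}
w(p)^T\eta_j\leq-d(p_j)+L|w(p)-w(p_j)|+\delta M .
\end{equation*}
By uniform continuity, $\psi'(p;w(p))\leq-d(p)+\delta M+o(1)$ uniformly on $E$ as $\varrho\to0$. Outside $E$, we have $0\leq\psi\leq L+1$ and $|\psi'(p;w(p))|\leq(L+1)M$. Letting $\varrho\to0$ and then $\delta\to0$ in \eqref{eq:poly} yields $-\int d\,d\nu\geq\lambda\int h\,d\nu$, which is \eqref{eq:dual}.
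\end{pf}

The third lemma replaces the derivative in \eqref{eq:dual} by a finite step. The same step works for all seminorms, however elongated their unit balls are.

\begin{lem}\label{lem:step}
Let $0<\lambda<\lambda^*$, and take $\nu$ and $w$ from Lemma~\ref{lem:dual}. There are $\tau>0$ and $\sigma>1$ such that
\begin{equation}\label{eq:step}
\int h(p-\tau w(p))\,d\nu\leq\frac1\sigma\int h\,d\nu
\end{equation}
for every seminorm $h$.
\end{lem}
\begin{pf}
Let $\mathcal{E}$ be the linear span of the support of $\nu$. For $h=\operatorname{dist}(\cdot,\mathcal{E})$, inequality \eqref{eq:dual} reads $\int\operatorname{dist}(w,\mathcal{E})\,d\nu\leq0$. So $w(p)\in\mathcal{E}$ almost everywhere, and \eqref{eq:dual} and \eqref{eq:step} involve only the restriction of $h$ to $\mathcal{E}$.

By the Arzel\`a--Ascoli theorem, the seminorms on $\mathcal{E}$ with maximum $1$ on $\mathbb{S}\cap\mathcal{E}$ form a compact set $\mathcal{N}$. Each $h\in\mathcal{N}$ has $\int h\,d\nu>0$, since a seminorm that vanishes on a set vanishes on its span. The quantity
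\begin{equation*}
G_\tau(h)=\int\frac{h(p-\tau w)-h(p)}{\tau}\,d\nu+\frac\lambda2\int h\,d\nu
\end{equation*}
is continuous in $h$ and nondecreasing in $\tau$. By \eqref{eq:dual}, its limit as $\tau\downarrow0$ is negative. The open sets $\{G_\tau<0\}$ are thus nested and cover $\mathcal{N}$. So $G_\tau<0$ on all of $\mathcal{N}$ for some $\tau<2/\lambda$. Take $1/\sigma=1-\lambda\tau/2$.
\end{pf}

The first main result involves no Lyapunov function.

\begin{thm}\label{thm:jumps}
If $\lambda^*>0$, there is a number $\sigma>1$, depending only on the polytope, with the following properties.

(a) Let $\mathcal{X}_0,\ldots,\mathcal{X}_N$ be nonempty bounded sets. Suppose that for all $j<N$, $x(0)\in\mathcal{X}_j$ and constant $\alpha\in\Omega_r$, some input keeps the solution of \eqref{eq:plant} in $\mathcal{X}_{j+1}$ for all $t\geq0$. Then
\begin{equation*}
\sup_{x\in\mathcal{X}_N}|x|\geq\sigma^N\min_{p\in\mathbb{S}}\sup_{x\in\mathcal{X}_0}|p^Tx| .
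\end{equation*}

(b) Consider any causal controller that produces an input on $[0,\infty)$, even one that measures the current value of $\alpha$. The supremum of $|x(t)|$ over $t\geq0$, $|x(0)|\leq1$ and piecewise constant signals $\alpha$ with at most $N$ jumps is at least $\sigma^N$.
\end{thm}
\begin{pf}
Take $\nu$, $a$, $w$, $\tau$ and $\sigma$ from Lemmas~\ref{lem:dual} and~\ref{lem:step}. Let $x(t)$ be a bounded solution for a constant $\alpha$, and let $B(\alpha)^Tp=0$. The derivative of $e^{-t/\tau}p^Tx(t)$ does not contain the input. Integrating it gives
\begin{equation}\label{eq:resolvent}
p^Tx(0)=\int_0^\infty\frac{e^{-t/\tau}}{\tau}\big(p-\tau A(\alpha)^Tp\big)^Tx(t)\,dt .
\end{equation}
Define the seminorms $h_j(p)=\sup_{x\in\mathcal{X}_j}|p^Tx|$. Applying \eqref{eq:resolvent} with $\alpha=a(p)$ to each $x(0)\in\mathcal{X}_j$, we get
\begin{equation}\label{eq:chain}
h_j(p)\leq h_{j+1}(p-\tau w(p))
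\end{equation}
for $\nu$-almost every $p$. By \eqref{eq:step}, $\int h_{j+1}\,d\nu\geq\sigma\int h_j\,d\nu$. Since $h_N\leq\sup_{\mathcal{X}_N}|x|$ on $\mathbb{S}$, (a) follows.

For (b), let $\mathcal{X}_j$ be the set of states visited from the unit ball under signals with at most $j$ jumps. These sets increase with $j$, and there is nothing to prove if $\mathcal{X}_N$ is unbounded. Suppose that a point of $\mathcal{X}_j$ is visited at time $t_0$, and replace the signal by any constant from $t_0$ on. By causality, the trajectory up to $t_0$ is unchanged. The rest of it lies in $\mathcal{X}_{j+1}$. So (a) applies, and $\mathcal{X}_0$ contains the unit ball.
\end{pf}

In contrast, if $\lambda^*<0$, a static law keeps the supremum in (b) bounded independently of $N$. We can now answer Problem~\ref{prob:main} for the form \eqref{eq:V1}. The growth of $V$ is measured by
\begin{equation*}
U(x)=\inf\{V(x,\theta,\alpha):\theta\in\Theta,\ \alpha\in\Omega_r\}.
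\end{equation*}

\begin{thm}\label{thm:main}
Let $V$ have the form \eqref{eq:V1}, and let $\varepsilon\geq0$. Suppose that, for each constant $\alpha\in\Omega_r$ and each initial condition in $\mathbb{R}^{n_x}\times\Theta$, the loop \eqref{eq:plant}, \eqref{eq:ctrl} has a solution in $\mathbb{R}^{n_x}\times\Theta$ that satisfies, for all $t\geq0$,
\begin{equation}\label{eq:diss}
V(x(t),\theta(t),\alpha)+\varepsilon\!\int_0^t\!|x|^2ds\leq V(x(0),\theta(0),\alpha).
\end{equation}

(a) If $U(x)/\log^2|x|\to\infty$ as $|x|\to\infty$, then $\lambda^*\leq0$.

(b) If the function $\hat\alpha$ is bounded and $U(x)/\log|x|\to\infty$ as $|x|\to\infty$, then $\lambda^*\leq0$.

(c) If $\varepsilon>0$ and $c_1|x|^2\leq U(x)\leq c_2|x|^2+c_3$ with $c_1,c_2>0$, then $\lambda^*\leq-\varepsilon/(2c_2)$.
\end{thm}
\begin{pf}
(a) The number $\sqrt V$ is the Euclidean norm of the vector $(\sqrt W,(\hat\alpha-\alpha)/\sqrt{2\gamma})$, and $\Omega_r$ has diameter at most $\sqrt2$. Hence, with $\omega=1/\sqrt\gamma$,
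\begin{equation}\label{eq:osc}
\sqrt{V(x,\theta,\alpha)}\leq\sqrt{V(x,\theta,\alpha')}+\omega
\end{equation}
for all $\alpha,\alpha'\in\Omega_r$. Consider the bounded sets $\mathcal{X}_j=\{x:\sqrt{U(x)}<v_0+j\omega\}$, with $v_0$ so large that $\mathcal{X}_0$ contains a basis.

If $x\in\mathcal{X}_j$, then by \eqref{eq:osc} some $\theta$ gives $\sqrt{V(x,\theta,\alpha)}<v_0+(j+1)\omega$ for all $\alpha$. By \eqref{eq:diss}, the solution from $(x,\theta)$ keeps the plant state in $\mathcal{X}_{j+1}$. If $\lambda^*>0$, Theorem~\ref{thm:jumps}(a) gives $\sup_{\mathcal{X}_j}|x|\geq c\sigma^j$ for all $j$, with $c>0$. But the growth hypothesis gives $\log\sup_{\mathcal{X}_j}|x|=o(j)$, a contradiction.

(b) If $\hat\alpha$ is bounded, then \eqref{eq:osc} holds without the square roots for some $\omega>0$. Repeat the argument with $\mathcal{X}_j=\{x:U(x)<v_0+j\omega\}$.

(c) Put $b=\varepsilon/c_2$, and fix $\eta,\tau>0$. Below, $C$ denotes constants that do not depend on $x_0$, $p$, $\alpha$ or $t$. By \eqref{eq:osc}, $V(x,\theta,\alpha)\leq(1+\eta)V(x,\theta,\alpha')+C$. Choosing $\theta(0)$ close to optimal in the definition of $U$, we obtain, for each $x_0$ and $\alpha$, a solution from $x_0$ with
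\begin{equation}\label{eq:Udiss}
U(x(t))+\varepsilon\int_0^t|x|^2ds\leq(1+\eta)U(x_0)+C .
\end{equation}
This solution is bounded. Let $U^*(p)=\sup_x(p^Tx-U(x))$. Take $p\in\ker B(\alpha)^T$, and set
\begin{equation*}
q=p-\tau A(\alpha)^Tp,\qquad R=(1+b\tau)U^*\Big(\frac{q}{1+b\tau}\Big).
\end{equation*}
For every $x$,
\begin{equation*}
q^Tx\leq R+(1+b\tau)U(x)\leq R+U(x)+\varepsilon\tau|x|^2+C .
\end{equation*}
Together with \eqref{eq:Udiss}, this gives
\begin{align*}
q^Tx(t)\leq{}&R+(1+\eta)U(x_0)+C\\
&+\varepsilon\Big(\tau|x(t)|^2-\int_0^t|x|^2ds\Big).
\end{align*}
By Fubini's theorem, the last bracket has zero integral against $e^{-t/\tau}dt$. So \eqref{eq:resolvent} yields $p^Tx_0-(1+\eta)U(x_0)\leq R+C$. Taking the supremum over $x_0$,
\begin{equation}\label{eq:conj}
(1+\eta)U^*\Big(\frac{p}{1+\eta}\Big)\leq(1+b\tau)U^*\Big(\frac{q}{1+b\tau}\Big)+C .
\end{equation}
The function $H(p)=\limsup_{s\to\infty}U^*(sp)/s^2$ is convex and positively homogeneous of degree two. It lies between $|p|^2/(4c_2)$ and $|p|^2/(4c_1)$. Thus $h=\sqrt H$ is a gauge that is positive on $\mathbb{S}$.

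Replace $p$ by $sp$ in \eqref{eq:conj}, divide by $s^2$, and let $s\to\infty$ and then $\eta\to0$. This gives $h(q)\geq\sqrt{1+b\tau}\,h(p)$. Letting $\tau\downarrow0$, we obtain
\begin{equation*}
h'(p;-A(\alpha)^Tp)\geq\tfrac b2h(p)\quad\text{if }B(\alpha)^Tp=0 .
\end{equation*}
By \eqref{eq:dual}, every real $\lambda<\lambda^*$ satisfies $b/2\leq-\lambda$. Hence $\lambda^*\leq-b/2$.
\end{pf}

\begin{rem}
The proof also works for an error weighted by a constant positive definite matrix, as in \citet{krstic1995}. If $\Theta$, $W$ and $\hat\alpha$ are semialgebraic and $U(x)\to\infty$, then $U$ grows at least like a positive power of $|x|$, so (a) applies. The plant $\dot x=0$ shows that the conclusions of (a) and (b) cannot be made strict.
\end{rem}

Both thresholds are sharp, because at these orders of growth it suffices that each plant be stabilizable. The first construction below is the logarithmic design of \citet{praly1992}, specialized to polytopes.

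\begin{prop}\label{prop:sharp}
Suppose that $(A(\alpha),B(\alpha))$ is stabilizable for every $\alpha\in\Omega_r$. Then some adaptive controller gives $x(t)\to0$ for every constant $\alpha$, and satisfies \eqref{eq:diss} with $\varepsilon=0$ for two functions of the form \eqref{eq:V1}. For large $|x|$, the first has $U(x)\geq\log|x|$ and the second has $U(x)\geq\log^2|x|$. In the first, $\hat\alpha$ takes values in $\Omega_r$.
\end{prop}
\begin{pf}
For $\theta\in\Theta=\Omega_r$, let $P(\theta)>0$ be the stabilizing solution of $A^TP+PA-PBB^TP+I=0$ for the pair $(A(\theta),B(\theta))$. It is smooth in $\theta$ by the implicit function theorem. Put
\begin{gather*}
u=-B(\theta)^TP(\theta)x,\qquad m=1+x^TP(\theta)x,\\
f_j=2x^TP(\theta)(A_jx+B_ju)/m,\qquad j=1,\ldots,r .
\end{gather*}
Let $\dot\theta$ be the projection of $\gamma f$ onto the tangent cone of $\Omega_r$ at $\theta$. This projected system has absolutely continuous solutions \citep{henry1973}, which are global because the gain is bounded. The projection gives $|\dot\theta|\leq\gamma|f|$ and $(\theta-\alpha)^T\dot\theta\leq\gamma(\theta-\alpha)^Tf$.

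Take $W=\log m$ and $\hat\alpha=\theta$. The gradient $\nabla_\theta W$ is bounded, and $|f|$ is at most a constant times $|x|^2/m$. So, for a constant $C$ independent of $\gamma$,
\begin{equation*}
\dot V\leq\theta^Tf+\nabla_\theta W^T\dot\theta\leq-(1-C\gamma)|x|^2/m .
\end{equation*}
Fix $\gamma$ with $C\gamma\leq1/2$. Then $x$ and $\dot x$ are bounded and $x$ is square integrable, so $x(t)\to0$. Also, $U(x)/\log|x|\to2$.

For the second function, let $Y=W+|\theta|^2/(2\gamma)+c$ and $Z=Y-\theta^T\alpha/\gamma$, where $c>0$ is a constant. Then $\dot Z=\dot V$ and $Z\geq c-1/(2\gamma)$. Define
\begin{align*}
\tilde V&=Z^2-(\theta^T\alpha)^2/\gamma^2+2|\alpha|^2/\gamma^2\\
&=Y^2\Big(1-\frac{|\theta|^2}{2}\Big)+\frac{2}{\gamma^2}\Big|\frac{\gamma Y}{2}\theta-\alpha\Big|^2 .
\end{align*}
This has the form \eqref{eq:V1}, and $\tilde V\geq W^2/2$. For large $c$, its derivative is at most $-Z|x|^2/m+2|\dot\theta|/\gamma^2\leq0$.
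\end{pf}

In the form \eqref{eq:V2}, a parameter jump can multiply $V$ by a fixed factor, so the argument of Theorem~\ref{thm:main} is not available. Instead, we freeze the plant state and average the inputs proposed by the controller. This is the device by which no-regret algorithms yield minimax strategies \citep{freund1999}.

\begin{thm}\label{thm:sep}
Let $V$ have the form \eqref{eq:V2}, let $\varepsilon>0$, and suppose that
\begin{equation}\label{eq:sep}
2x^T\mathcal{P}(\alpha)\big(A(\alpha)x+B(\alpha)\kappa\big)+\nabla_\theta D^Tg\leq-\varepsilon|x|^2
\end{equation}
on $\mathbb{R}^{n_x}\times\Theta\times\Omega_r$. Suppose also that, for each fixed $x\in\mathbb{S}$, the equation $\dot\theta=g(x,\theta)$ has a solution in $\Theta$ on $[0,\infty)$ along which $\kappa$ is locally integrable. Then, for each $\varepsilon'\in(0,\varepsilon)$, some static law satisfies
\begin{equation}\label{eq:static}
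2x^T\mathcal{P}(\alpha)\big(A(\alpha)x+B(\alpha)\kappa_0(x)\big)\leq-\varepsilon'|x|^2
\end{equation}
for all $x$ and $\alpha$. It is globally exponentially stabilizing for every constant $\alpha\in\Omega_r$.
\end{thm}
\begin{pf}
Fix $x\in\mathbb{S}$ and such a solution $\theta(t)$, which does not depend on $\alpha$. Put $\bar u=t_1^{-1}\int_0^{t_1}\kappa(x,\theta(t))\,dt$. Averaging \eqref{eq:sep} over $[0,t_1]$ and using $D\geq0$, we get
\begin{equation*}
2x^T\mathcal{P}(\alpha)\big(A(\alpha)x+B(\alpha)\bar u\big)\leq-\varepsilon+D(\theta(0),\alpha)/t_1 .
\end{equation*}
For large $t_1$, the right side is below $-\varepsilon'$ for all $\alpha$. Lemma~\ref{lem:select} completes the proof.
\end{pf}

For the architecture \eqref{eq:source}, the gains can be kept. The hypothesis below is the inequality that the LMIs of \citet{oliveira2025} are designed to enforce. The adaptation law need not keep $\hat\alpha$ in the simplex.

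\begin{cor}\label{cor:source}
Consider \eqref{eq:source} with a continuous law $\dot{\hat\alpha}=g(x,\hat\alpha)$. Suppose that $\dot V<0$ for all $x\neq0$, all $\hat\alpha\in\Omega_r$ and all constant $\alpha\in\Omega_r$. Then there is a smooth map $\hat\alpha_0:\mathbb{S}\to\Omega_r$ such that the static law
\begin{equation*}
u=K\big(\hat\alpha_0(x/|x|)\big)x
\end{equation*}
is globally exponentially stabilizing for every constant $\alpha\in\Omega_r$. If $\mathcal{P}$ is constant, this holds for every measurable $\alpha(t)\in\Omega_r$.
\end{cor}
\begin{pf}
Fix $x\in\mathbb{S}$. By Brouwer's theorem, some $\hat\alpha\in\Omega_r$ equals the projection of $\hat\alpha+g(x,\hat\alpha)$ onto $\Omega_r$. Then $(\hat\alpha-\alpha)^Tg(x,\hat\alpha)\geq0$ for all $\alpha\in\Omega_r$, so $\dot V<0$ implies
\begin{equation*}
x^T\mathcal{P}(\alpha)\big(A(\alpha)+B(\alpha)K(\hat\alpha)\big)x<0 .
\end{equation*}
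The left side is affine in $\hat\alpha$. Apply Lemma~\ref{lem:select} with $\mathcal{U}=\Omega_r$. The resulting decrease of $x^T\mathcal{P}(\alpha)x$ is uniform, by compactness of $\mathbb{S}\times\Omega_r$.
\end{pf}

\section{Comparative examples}

\textbf{The benchmark.} The system studied by \citet{campos2021} and \citet{oliveira2025} depends on a number $k>0$. It can be written as $A_i=\rho_ie_1e_1^T+B_ie_1^T$, with $\rho_1=\rho_3=10$, $\rho_2=\rho_4=2$ and
\begin{align*}
B_1&=\begin{bmatrix}-18.1818\\0.0909\end{bmatrix},&
B_2&=\begin{bmatrix}-3.6364\\0.0909\end{bmatrix},\\
B_3&=\frac1{k+1}\begin{bmatrix}-20\\k\end{bmatrix},&
B_4&=\frac1{k+1}\begin{bmatrix}-4\\k\end{bmatrix}.
\end{align*}
The largest values reported for the two adaptive designs are $k=30.32$ and $k=775$. A static law works for every $k>0$, under arbitrary variation.

Write $B_i=\beta_i[-1~~\omega_i]^T$, where $\beta_i,\omega_i>0$. Let $\omega_-$ and $\omega_+$ be the least and the greatest $\omega_i$, and take $s>\omega_+$. Define
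\begin{gather*}
Q=\begin{bmatrix}1&-s\\-s&s^2+1\end{bmatrix}>0,\qquad y=Q^{-1}x,\\
v=\operatorname{median}\{0,\ y_1-\omega_-y_2,\ y_1-\omega_+y_2\},
\end{gather*}
and apply $u=-x_1+Lv$ with $L>0$. Since $(y_1-\omega_iy_2)v\geq v^2$,
\begin{equation*}
y^T(A_ix+B_iu)\leq\rho_iy_1(y_1-sy_2)-L\beta_iv^2 .
\end{equation*}
If $v=0$ and $y\neq0$, then $y_1=\omega y_2$ for some $\omega\in[\omega_-,\omega_+]$, and the right side equals $\rho_i\omega(\omega-s)y_2^2<0$. By compactness of $\mathbb{S}$, the right side is negative for all $x\neq0$ and all $i$ once $L$ is large. Thus $x^TQ^{-1}x$ is a common Lyapunov function, and $\lambda^*<0$.

\textbf{The static law may have to be nonlinear.} Let $v_1,v_2,v_3\in\mathbb{R}^2$ be unit vectors with zero sum. Take
\begin{equation*}
A_i=-I+\tfrac54v_iv_i^T,\qquad B_i=v_i,\qquad K_i=-\tfrac54v_i^T .
\end{equation*}
In \eqref{eq:source}, use $\mathcal{P}=I$ and $g_j=2\gamma x^T(A_j+B_jK(\hat\alpha))x$. For $x\in\mathbb{S}$ and $\hat\alpha\in\Omega_r$, we find $\dot V=-2+\frac52S$, where $S$ is the variance of the numbers $v_i^Tx$ under the weights $\hat\alpha_i$. These numbers lie in an interval of length $\sqrt3$, so $S\leq3/4$ and $\dot V\leq-1/8$. Corollary~\ref{cor:source} therefore applies.

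However, no linear time-invariant controller $\dot\theta=A_c\theta+B_cx$, $u=C_c\theta+D_cx$, of any order, stabilizes all three vertices. At vertex $i$ the subspace $\{x\in\mathbb{R}v_i\}$ is invariant, and the closed loop acts on it by
\begin{equation*}
M_i=\begin{bmatrix}\frac14+D_cv_i&C_c\\B_cv_i&A_c\end{bmatrix}.
\end{equation*}
The determinant of $\frac14I-M_i$ is linear in $v_i$, so the three determinants sum to zero. They would all be positive if the $M_i$ were Hurwitz.

\textbf{Controllable plants beyond the threshold.} Let
\begin{equation*}
A_1=A_2=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad
B_1=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad
B_2=\begin{bmatrix}0&1\\0&-1\end{bmatrix}.
\end{equation*}
Every plant on this segment is controllable, so Proposition~\ref{prop:sharp} applies. The vectors $p_1=[1~~{-1}]^T$ and $p_2=[1~~1]^T$ satisfy $B_i^Tp_i=0$ and
\begin{equation*}
p_1-\tfrac23A_1^Tp_1=\tfrac13p_2,\qquad p_2-\tfrac23A_2^Tp_2=\tfrac13p_1 .
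\end{equation*}
So \eqref{eq:step} holds with $\tau=2/3$, $\sigma=3$ and $\nu$ uniform on the two points $p_i/\sqrt2$. The proofs of Theorem~\ref{thm:jumps} and of Theorem~\ref{thm:main}(a), (b) need nothing else. Hence every causal controller has a worst-case peak of at least $3^N$ under $N$ jumps, and no function \eqref{eq:V1} satisfying \eqref{eq:diss} exceeds the logarithmic thresholds.

The hypotheses of Theorem~\ref{thm:sep} cannot be met either, whatever $\mathcal{P}(\alpha)$ is. Suppose that \eqref{eq:static} holds, and write $\kappa_0(e_1)=[u_1~~u_2]^T$. Let $P$ be the value of $\mathcal{P}$ at the first vertex, and let $z=P^{-1}p_1$. Positivity of $P$ gives $z_1>z_2$, and \eqref{eq:static} at $x=z$ gives $z_1<2z_2$. So $z_2>0$. From $(z_1-z_2)e_1=z-z_2p_2$ and $z^TPp_2=0$, we get $e_1^TPp_2<0$. At $x=e_1$, \eqref{eq:static} gives $e_1^TP(e_1+u_1p_2)<0$, and therefore $u_1>0$. By the symmetry $x_2\mapsto-x_2$, also $u_2>0$. For the parameter with $\alpha_1u_1=\alpha_2u_2$, the velocity at $e_1$ is $(1+2\alpha_1u_1)e_1$. This contradicts \eqref{eq:static}.

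\section{Conclusion}

For continuous-time polytopic systems, two common forms of adaptive Lyapunov function imply the existence of memoryless controllers. When the parameter enters only through the squared estimation error, a polytope with a positive robust rate can be treated only at logarithmic growth, and the two critical orders are $\log|x|$ and $\log^2|x|$. When the function is a parameter-dependent quadratic form plus a term free of the plant state, a static law achieves decrease of the same quadratic form. In particular, the additional polytopes that adaptive gain scheduling stabilizes in this way are gained through nonlinearity, and no learning is needed for them. The results are existence statements and do not supply an LMI for the static law. They do not cover Lyapunov functions outside the two forms, and the growth of the peak in the boundary case $\lambda^*=0$ is not determined here.

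\end{document}
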